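Claude

*Autonomous unpublished manuscript*

REMOVING THE CONSTRAINT OF A VARIATIONAL INEQUALITY BY SLACK VARIABLES AND AN ALMOST BI-LIPSCHITZ SUBSTITUTION

**Abstract:** Let $K$ be any nonempty closed convex subset of a separable infinite-dimensional Hilbert space $H$. For every $p>3$ we construct a homeomorphism $h$ of $H\times H$ onto $K\times H$ which never decreases distances and is Lipschitz up to the $p$-th power of a logarithm. The constant depends only on $p$, and $K$ may be unbounded or have empty interior. This is a quantitative form, for convex sets, of Toruńczyk's factor theorem. Consequently, after adding slack variables, every variational inequality over $K$ is an extended general variational inequality without constraints. Likewise, every minimization problem over $K$ becomes an unconstrained one with no new local minimizers or stationary points, and its error bounds carry over. We do not decide whether the logarithm is necessary.

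**AMS Subject Classification:** 90C33, 47J20, 46B80, 57N20

**Key Words:** extended general variational inequalities, merit functions, error bounds, strongly nonexpanding operators, convex sets

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$. Given $F:K\to H$, the problem VI$(F,K)$ asks for $x^*\in K$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall\,x\in K.$$
For $K=H$ this is the equation $Fx=0$, and for a cone it is a complementarity problem. The extended general variational inequality (EGVI) of Noor [10] has three operators $T,g,h:H\to H$. It asks for $u\in H$ with $h(u)\in K$ and
$$\langle Tu,g(v)-h(u)\rangle\ge0,\quad\forall\,v\in H:\ g(v)\in K.\tag{1}$$

A long-standing aim is to turn such problems into unconstrained minimization. The regularized gap function of Fukushima [3] must be minimized over $K$. The D-gap function of Peng [12] has no constraint, but it evaluates $F$ outside $K$. Sun [14] studied both functions, and error bounds, for EGVI. There $H$ is finite-dimensional, $h$ is Lipschitz and strongly nonexpanding, and the regularized gap function is minimized subject to $h(u)\in K$.

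This form of the constraint suggests choosing $h$ with range exactly $K$, so that the constraint disappears. Strong nonexpansion is the property that matters here: it carries error bounds from $h(u)$ to $u$ and prevents new stationary points. The usual substitutions $x=P_K[u]$ and $x_i=u_i^2$ do not have it; see [7] for the effects of smooth substitutions.

There are two obstacles. In finite dimension a continuous strongly nonexpanding map has open and closed range, so it is onto. In any nonzero dimension its range is unbounded. We show that an infinite-dimensional slack variable removes both obstacles for every $K$, and that $h$ can be taken Lipschitz up to a logarithm (Theorem 3).

The closest earlier results are topological. Klee [5] showed that the Hilbert ball is homeomorphic to its sphere. Toruńczyk [16] proved that $X\times\ell_2$ is homeomorphic to $\ell_2$ for every complete separable absolute retract $X$. This covers our sets $K$, but it gives no control of distances.

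In the Lipschitz category, the sphere is contractible [2]. Whether $H$ is bi-Lipschitz equivalent to a half-space was long open, and Ives [4] showed that this holds if and only if the ball is equivalent to the sphere. A positive solution has recently been proposed by Hamad, as reported in [1], which treats $c_0$ and the other spaces $\ell_p$. We need a version with a parameter and prove it in full (Lemma 5). No novelty is claimed for the half-space or the ball. For arbitrary closed convex sets we know of no earlier estimate like Theorem 3.

Coding a point by a sequence of approximations is an idea of [16], and our sequences resemble Moreau's catching-up scheme [9]. The new device is a modified projection step which is bijective and conserves a length exactly. A chain of such steps can be read forwards or backwards. The forward reading is free of $K$, while the backward reading displays a point of $K$.

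Section 2 contains definitions and the lemmas that do not involve $K$. Section 3 proves the main theorem and applies it to merit functions.

## 2. Preliminaries

**Definition 1.** A map $h$ is *strongly nonexpanding* with constant $\sigma>0$ if $\|h(u)-h(v)\|\ge\sigma\|u-v\|$ for all $u,v$. We write $X\simeq Y$ if there is a Lipschitz, strongly nonexpanding (that is, bi-Lipschitz) bijection of $X$ onto $Y$.

**Definition 2.** The *slope* of a real function $f$ at a point $x$ of its domain is
$$|\nabla f|(x)=\limsup_{x'\to x}\frac{(f(x)-f(x'))_+}{\|x-x'\|},$$
with value $0$ at an isolated point. The point is *stationary* if the slope is $0$.

For differentiable $f$ on a convex set, this is the usual first-order condition. We assume the following throughout.

(i) $H$ is separable and infinite-dimensional. Finite-dimensional sets $K$ are included as subsets of $H$.

(ii) $0\in K$, which is arranged by a translation.

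Products carry the Euclidean product metric. The closed unit ball and the unit sphere of $H$ are $B$ and $S$. When two sets of data are compared, the second is marked by a tilde, and $\Delta x=x-\tilde x$. The letters $C,c_0$ denote positive constants depending at most on the exponent $p$. With $\hat x=x/\|x\|$ and $\hat0=0$, we have
$$\|x\|\,\|\Delta\hat x\|\le2\|\Delta x\|.\tag{2}$$

The graph of the normal cone of $K$ is
$$\Gamma=\{(z,n):\ z\in K,\ \langle n,y-z\rangle\le0\ \ \forall\,y\in K\}.$$
The following property of the projection $P_K$ is standard [8].

**Lemma 1.** *The map $x\mapsto(z,n)=(P_K[x],x-P_K[x])$ is a bijection of $H$ onto $\Gamma$, and $\|\Delta z\|^2+\|\Delta n\|^2\le\|\Delta x\|^2$.*

The remaining lemmas of this section show that $H$ absorbs a ball of variable radius.

**Lemma 2.** *There is a Lipschitz map $\zeta:\ell_2\to\ell_2$ whose values are unit vectors with nonnegative coordinates, such that $\sum_j\zeta_j(x)|x_j|\le1/2$.*

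*Proof.* Put $x_0=1$, $\tau_j=(\sum_{i\ge j}x_i^2)^{1/2}$, and
$$y_j=\min(|x_{j-1}|,1)\,(\tfrac12-\tau_j)_+,\quad j\ge1.$$
Let $J\ge1$ be the first index with $\tau_J<1/2$. Then $y_j=0$ for $j<J$, and $\sum_{j\ge J}\min(x_{j-1}^2,1)\le2$. To compare two points, assume $J\le\tilde J$. Since $|\Delta\tau_j|\le\|\Delta x\|$, we get $\|\Delta y\|\le(\sqrt2+\frac12)\|\Delta x\|$.

If $J'\ge1$ is the first index with $\tau_{J'}\le1/4$, then
$$\|y\|^2\ge\tfrac1{16}\min(\tau_{J'-1}^2,1)\ge\tfrac1{256}.$$
Hence $\zeta=\hat y$ is Lipschitz, and $\sum_j\zeta_j|x_j|\le\tau_J<1/2$. □

Let $\mathfrak g$ be the Hilbert space of skew-adjoint Hilbert–Schmidt operators on $H$. For unit vectors $a,b$ at an angle $\theta\le2\pi/3$, put
$$X(a,b)=\frac{\theta}{\sin\theta}\,(ba^*-ab^*),$$
where the factor is $1$ at $\theta=0$. This is a bounded Lipschitz function of $(a,b)$ with values in $\mathfrak g$, and $\exp(X(a,b))a=b$.

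We use the parallel transport map, familiar from [15]. For $A\in E:=L^2([0,1];\mathfrak g)$, let $U_A$ solve $\dot U=UA$, $U(0)=I$, and put $G(A)=U_A(1)$. The operators $U_A(t)$ are orthogonal. The derivative of $U_AU_{\tilde A}^*$ is $U_A(\Delta A)U_{\tilde A}^*$, so $\|\Delta U_A(t)\|\le\|\Delta A\|$, with the operator norm on the left.

The next lemma is a Lipschitz version of Kuiper's argument [6] for this map.

**Lemma 3.** *There are invertible operators $\gamma(t,A)$, $t\in[0,1]$, $A\in E$, with $\gamma(0,A)=I$ and $\gamma(1,A)=G(A)$, such that $\gamma$ and $\gamma^{-1}$ are bounded and Lipschitz in $(t,A)$ for the operator norm.*

*Proof.* Write $H=\ell_2\otimes\ell_2$, and let $J_cy=c\otimes y$. Put
$$x_j(A)=\Big(\int_0^1\|A(t)J_{e_j}\|_{HS}^2\,dt\Big)^{1/2},\qquad c=\zeta(x(A)).$$
The map $x:E\to\ell_2$ is 1-Lipschitz, so $c$ is Lipschitz in $A$. From $G-I=\int_0^1U_AA\,dt$ we obtain $\|(G-I)J_c\|\le\sum_jc_jx_j\le1/2$. We join $G=G(A)$ to $I$ in four stages.

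(a) Let $O_t=\exp(tX(e_1,c))\otimes I$. The path $O_t^{-1}GO_t$ ends at an orthogonal operator $G_1$ with $\|(G_1-I)\Pi\|\le1/2$. Here $\Pi$ is the orthogonal projection onto $e_1\otimes\ell_2$.

(b) The operators $G_1-t(G_1-I)\Pi$ have inverses of norm at most 2. At $t=1$ their matrix on $\ker\Pi\oplus\operatorname{ran}\Pi$ is $\begin{pmatrix}W&0\\W_1&I\end{pmatrix}$, with $\|W^{-1}\|\le2$.

(c) Shrink $W_1$ linearly to $0$. Fix an identification of $\operatorname{ran}\Pi$ with a sum of countably many copies of $\ker\Pi$. We have reached $\operatorname{diag}(W,I,I,\dots)$.

(d) Let $\Omega_t$ be the $2\times2$ rotation through $\pi t/2$. The path
$$\operatorname{diag}(W,I)\,\Omega_t\operatorname{diag}(W^{-1},I)\,\Omega_t^{-1}$$
joins $I$ to $\operatorname{diag}(W,W^{-1})$. Use it, with $W^{-1}$ for $W$, on the summands $(2,3),(4,5),\dots$ to reach $\operatorname{diag}(W,W^{-1},W,\dots)$. Then use it backwards on $(1,2),(3,4),\dots$ to reach $I$.

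Each stage is bounded, has bounded inverse, and is Lipschitz in $(t,A)$. Concatenating the stages and reversing time gives $\gamma$. □

Call a family $\Theta_t$, $t\in[0,1]$, of bijections of $E\times S$ a *deformation* if $\Theta_0$ is the identity and both $\Theta_t(x)$ and $\Theta_t^{-1}(x)$ are Lipschitz in $(t,x)$. A composition of deformations is a deformation. Identify $H$ with $\ell_2$, and let $e_1$ be the first basis vector.

**Lemma 4.** *There is a deformation such that $\Theta_1(A,b)=(A',b')$ implies*
$$b'=G(A)^{-1}e_1,\qquad b=G(A')e_1.\tag{3}$$

*Proof.* For $X\in\mathfrak g$ define
$$L_XA=A+U_A^{-1}XU_A,\qquad L'_XA=L_{G(A)XG(A)^{-1}}A.$$
Differentiation shows that $U_{L_XA}(t)=\exp(tX)U_A(t)$. Therefore
$$G(L_XA)=\exp(X)G(A),\qquad G(L'_XA)=G(A)\exp(X).$$
As $X$ commutes with $\exp(tX)$, the inverses of $L_X$ and $L'_X$ are $L_{-X}$ and $L'_{-X}$. Both maps are Lipschitz in $(X,A)$ when $X$ ranges over a bounded set.

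For $b\in S$, Lemma 2 allows us to define
$$X_1=X(e_1,\zeta(b)),\qquad X_2=X(\zeta(b),b),\qquad R_b=\exp(X_2)\exp(X_1).$$
Then $R_be_1=b$. Let $\Theta_t$ apply the following three deformations in the order listed, with $X_1,X_2$ evaluated at the current second coordinate:
$$(A,b)\mapsto(L_{tX_2}L_{tX_1}A,\ b),$$
$$(A,b)\mapsto\big(A,\ \gamma(t,A)^{-1}b/\|\gamma(t,A)^{-1}b\|\big),$$
$$(A,b)\mapsto(L'_{tX_1}L'_{tX_2}A,\ b).$$
At $t=1$ their effect on the pair $(G,b)$ is
$$(G,b)\mapsto(R_bG,b)\mapsto(R_bG,b')\mapsto(R_bGR_{b'},b'),$$
where $b'=G^{-1}R_b^{-1}b=G^{-1}e_1$. Finally, $R_bGR_{b'}e_1=R_bGb'=b$. □

**Lemma 5.** *We have $H\times[0,\infty)\simeq H$, by a map preserving the origin. Moreover, there are an absolute constant $L\ge1$ and bijections*
$$\Phi_\lambda:\lambda B\times H\to H,\quad\lambda\ge0,$$
*with $\Phi_0(0,y)=y$, such that $\Phi_\lambda(x,y)$ is $L$-Lipschitz in $(\lambda,x,y)$ and $\Phi_\lambda^{-1}(w)$ is $L$-Lipschitz in $(\lambda,w)$.*

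*Proof.* (a) *A map onto a half-space.* The space $Z=\ell_2(\mathbb Z;E)$ is isometric to $H$. We construct a bijection
$$\Xi:Z\times H\to Z\times[0,\infty),\qquad\Xi(y,w)=(y',\|w\|).$$
For $w=0$ put $y'=y$. Otherwise choose $k$ with $2^{-k-1}\le\|w\|\le2^{-k}$, and put $t=2^{k+1}\|w\|-1$. Write $y_j=2^{-j}A_j$ and $y'_j=2^{-j}A'_j$. Set $A'_j=A_j$ for $j<k$, and
$$(A'_k,b_{k+1})=\Theta_t(A_k,\hat w),\qquad(A'_j,b_{j+1})=\Theta_1(A_j,b_j)\quad(j>k).$$
When two values of $k$ are possible they give the same result, because $\Theta_0$ is the identity. Since $\Theta$ is Lipschitz in $t$, we have $\|A'_j-A_j\|\le C$. Hence
$$\|y'-y\|\le C\|w\|.\tag{4}$$

Suppose that $y'$ and $\|w\|>0$ are given. By (3) we must take $b_j=G(A'_j)e_1$ for $j>k$. Then $\Theta_1^{-1}(A'_j,b_{j+1})$ determines $A_j$ for $j>k$, and its second component is indeed $b_j$, again by (3). Finally $(A_k,\hat w)=\Theta_t^{-1}(A'_k,b_{k+1})$. The resulting $y$ lies in $Z$ by (4). Thus $\Xi$ is bijective.

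(b) *Lipschitz estimates.* Fix $k$. By (3), $A'_j$ is a Lipschitz function of $(A_{j-1},A_j)$ for $j\ge k+2$. The terms $A'_k,A'_{k+1}$ are Lipschitz functions of $(t,\hat w,A_k,A_{k+1})$. In the other direction, $A_j$ is a Lipschitz function of $(A'_j,A'_{j+1})$ for $j>k$, and $(A_k,\hat w)$ is one of $(t,A'_k,A'_{k+1})$. All the constants are absolute. Also
$$2^{-k}|\Delta t|=2\big|\Delta\|w\|\big|,\qquad2^{-k}\|\Delta\hat w\|\le4\|\Delta w\|.$$
Multiply the $j$-th estimate by $2^{-j}$ and sum the squares. This shows that $\Xi$ and $\Xi^{-1}$ are Lipschitz on the $k$-th shell, uniformly in $k$.

Now join any two points by a segment. If the last coordinate does not vanish on it, the segment splits into finitely many pieces, each lying in one shell. If it does vanish, the norms of the last coordinates of the endpoints add up to the norm of their difference, and (4) gives the estimate. So $\Xi$ is bi-Lipschitz, which proves the first assertion.

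(c) *From spheres to balls* (compare [4]). We now have a bi-Lipschitz map fixing $0$ from $H$ onto a closed half-space $H_+$ with $0$ on its boundary. It changes norms by bounded factors. It is therefore bi-Lipschitz for the chordal metric
$$\frac{2\|x-\tilde x\|}{\sqrt{1+\|x\|^2}\sqrt{1+\|\tilde x\|^2}},$$
also after the point $\infty$ is added. In this metric $H\cup\{\infty\}$ is isometric to $S$, while both $H_+\cup\{\infty\}$ and $B$ are isometric to a closed hemisphere. On $B$ the chordal and norm metrics are equivalent. Hence there is a bi-Lipschitz bijection $\psi:B\to S$.

Its homogeneous extension $(\lambda,x)\mapsto\lambda\psi(x/\lambda)$, with $(0,0)\mapsto0$, is a bi-Lipschitz bijection of $\{(\lambda,x):\|x\|\le\lambda\}$ onto $H$. Its value has norm $\lambda$. Identify $Z$ with $H$, and let $\Phi_\lambda(x,y)$ be the first component of $\Xi(y,\lambda\psi(x/\lambda))$. □

## 3. Main Results

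We first state the parametrization theorem.

**Theorem 3.** *For every $p>3$ there is a constant $C_p$ with the following property. For every closed convex set $K\subseteq H$ containing $0$, there is a homeomorphism $h$ of $H\times H$ onto $K\times H$ such that $h(0)=0$ and, for all $u\ne v$,*
$$\|u-v\|\le\|h(u)-h(v)\|\le C_p\|u-v\|\log^p\Big(e+\frac{\|u\|+\|v\|}{\|u-v\|}\Big).\tag{5}$$
*There is also a homeomorphism of $K\times H$ onto $H\times H$ which fixes $0$ and satisfies (5).*

In particular, $h$ is Hölder continuous of every exponent below 1 on bounded sets. The proof needs two more lemmas. The first gives the modified projection step.

**Lemma 6.** *For $0<\varepsilon\le1/6$ and $a\in K$ there is a bijection $\sigma_a^\varepsilon:H\to\Gamma$, $\xi\mapsto(z,n)$, with*
$$\|\xi\|=\|z-a\|+\|n\|.\tag{6}$$
*For two pairs $(a,\xi)$, $(\tilde a,\tilde\xi)$ and the same $\varepsilon$, put $\omega=\|\Delta(z-a)\|+\|\Delta n\|$. Then, with absolute constants,*
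$$\|\Delta z\|^2+c_0\omega^2\le(1+8\varepsilon^2)\big(\|\Delta a\|+3\|\Delta\xi\|\big)^2,\tag{7}$$
$$\|\Delta\xi\|\le C\varepsilon^{-2}\omega.\tag{8}$$

*Proof.* For $d\in H$ put $z=P_K[a+d]$, $c=z-a$ and $q=d-c$. Then $(z,q)\in\Gamma$. Since $a\in K$, we have $\langle c,q\rangle\ge0$, and hence $\|q\|\le\|d\|$. Define
$$\xi=d+\varepsilon\|q\|\hat d,\qquad n=\varphi(\|q\|)\,\hat q,\qquad\varphi(t)=\varepsilon t+\|c+t\hat q\|-\|c\|.$$
We have $\varphi(0)=0$, and all difference quotients of $\varphi$ on $[0,\infty)$ lie in $[\varepsilon,1+\varepsilon]$. Thus
$$\hat n=\hat q,\qquad\varepsilon\|q\|\le\|n\|\le2\|q\|.\tag{9}$$
Also $\|\xi\|=\|d\|+\varepsilon\|q\|=\|c\|+\|n\|$, which is (6). By (2),
$$\|\Delta\xi-\Delta d\|\le\varepsilon\big(\|\Delta q\|+2\|\Delta d\|\big).\tag{10}$$

For fixed $a$, Lemma 1 gives $\|\Delta q\|\le\|\Delta d\|$. So $d\mapsto\xi$ differs from the identity by a contraction, and is a bijection of $H$. The map $d\mapsto(z,q)$ is a bijection onto $\Gamma$. The map $(z,q)\mapsto(z,n)$ is a bijection of each normal ray onto itself. This defines the bijection $\sigma_a^\varepsilon$.

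Now let $a$ vary too. From (10),
$$\|\Delta d\|\le2\|\Delta\xi\|+2\varepsilon\|\Delta q\|.$$
Put $D=\|\Delta a\|+2\|\Delta\xi\|$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\|\Delta z\|^2+\|\Delta q\|^2\le(D+2\varepsilon\|\Delta q\|)^2\le(1+8\varepsilon^2)\big(D^2+\tfrac12\|\Delta q\|^2\big).$$
Consequently
$$\|\Delta z\|^2+\tfrac14\|\Delta q\|^2+\|\Delta\xi\|^2\le(1+8\varepsilon^2)(D+\|\Delta\xi\|)^2.$$
On the other hand $\|\Delta c\|\le\|\Delta d\|+\|\Delta q\|$. By (2), (6) and (9),
$$\|\Delta n\|\le\big|\Delta\|n\|\big|+\|n\|\,\|\Delta\hat q\|\le\|\Delta\xi\|+\|\Delta c\|+4\|\Delta q\|.$$
So $\omega\le C(\|\Delta\xi\|+\|\Delta q\|)$, and (7) follows.

For (8), note that (2) and (9) give $\|q\|\,\|\Delta\hat q\|\le2\varepsilon^{-1}\|\Delta n\|$. Furthermore,
$$\begin{aligned}\varepsilon\big|\Delta\|q\|\big|&\le\big|\tilde\varphi(\|q\|)-\tilde\varphi(\|\tilde q\|)\big|\le\big|\tilde\varphi(\|q\|)-\varphi(\|q\|)\big|+\|\Delta n\|\\&\le2\|\Delta c\|+\|q\|\,\|\Delta\hat q\|+\|\Delta n\|.\end{aligned}$$
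Hence $\|\Delta q\|\le C\varepsilon^{-2}\omega$. Since $d=c+q$, (10) gives (8). □

It suffices to prove Theorem 3 for $3<p\le4$. Define $s\in(1/2,1)$ by $p=5s+1/2$, and put $\beta=8L$, with $L$ from Lemma 5. For a sequence $\xi=(\xi_k)_{k\ge1}$ in $H$, write
$$|\xi|=\sum_k\beta^k\|\xi_k\|,\qquad\|\xi\|_1=\sum_k\|\xi_k\|,\qquad\|\xi\|_{(\tau)}^2=\sum_kk^{2\tau}\|\xi_k\|^2.$$
Let
$$\mathcal C=\{(\lambda,\xi):\ |\xi|\le\lambda<\infty\},$$
and let $\mathcal C_\tau$ be this cone with the metric of the norm $(\lambda^2+\|\xi\|_{(\tau)}^2)^{1/2}$. It does not depend on $K$.

**Lemma 7.** *For $\tau\le1$ we have $\mathcal C_\tau\times H\simeq H$, by a map preserving the origin.*

*Proof.* Put $x_k=k^\tau\xi_k$ and $\beta_k=\beta^kk^{-\tau}$. Then $\beta_k/\beta_{k+1}\le1/(4L)$. Define
$$\lambda_1=\frac\lambda\beta,\qquad\lambda_{k+1}=\frac{\beta_k}{\beta_{k+1}}\big(\lambda_k-\|x_k\|\big).$$
We have $\beta_k\lambda_k=\lambda-\sum_{j<k}\beta^j\|\xi_j\|$. So $(\lambda,\xi)\in\mathcal C$ if and only if $\|x_k\|\le\lambda_k$ for all $k$.

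For $y\in\ell_2(H)$, send $(\lambda,\xi,y)$ to $(\lambda,w)$, where $w_k=\Phi_{\lambda_k}(x_k,y_k)$. Conversely, any $\lambda\ge0$ and $w\in\ell_2(H)$ determine $(x_k,y_k)$ and $\lambda_{k+1}\ge0$ recursively. The recursion, together with $\|\Delta x_k\|\le L(|\Delta\lambda_k|+\|\Delta w_k\|)$, gives
$$|\Delta\lambda_{k+1}|\le\tfrac12|\Delta\lambda_k|+\tfrac14\min\big(\|\Delta x_k\|,\|\Delta w_k\|\big).$$
Hence the $\ell_2$ norm of $(\Delta\lambda_k)$ is at most $C$ times the distance measured on either side. By Lemma 5 the two distances are comparable.

The origins correspond, so this estimate also shows that square summability is preserved in both directions. Thus $\mathcal C_\tau\times\ell_2(H)\simeq[0,\infty)\times\ell_2(H)$. The first assertion of Lemma 5 finishes the proof. □

*Proof of Theorem 3.* (a) *Paths.* A *path* is a sequence $(z_k,n_k)\in\Gamma$, $k\ge1$, such that, with $z_0=0$,
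$$\sum_k\beta^k\big(\|z_k-z_{k-1}\|+\|n_k\|\big)<\infty.$$
It has an endpoint $m=\lim z_k\in K$. The distance between two paths is
$$\mathsf d=\sup_k\|\Delta z_k\|+\Big(\sum_k\big(\|\Delta(z_k-z_{k-1})\|^2+\|\Delta n_k\|^2\big)\Big)^{1/2}.$$
Put $\varepsilon_k=k^{-s}/6$, so that $\sum\varepsilon_k^2<\infty$. Define the *forward code* $\xi$ and the *backward code* $\eta$ of a path by
$$(z_k,n_k)=\sigma^{\varepsilon_k}_{z_{k-1}}(\xi_k),\qquad(z_k,n_k/\beta)=\sigma^{\varepsilon_k}_{z_{k+1}}(\eta_k).\tag{11}$$
By (6),
$$|\xi|=\sum_k\beta^k\big(\|z_k-z_{k-1}\|+\|n_k\|\big)=\beta\|z_1\|+\beta|\eta|.\tag{12}$$

(b) *Estimates.* We claim that any two paths satisfy
$$\|\Delta m\|+\|\Delta z_1\|+\|\Delta\xi\|_{(-2s)}+\|\Delta\eta\|_{(-2s)}\le C\mathsf d,\tag{13}$$
$$\mathsf d\le C\|\Delta\xi\|_1,\qquad\mathsf d\le C\big(\|\Delta m\|+\|\Delta\eta\|_1\big).\tag{14}$$
Inequality (13) follows at once from (8).

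For (14), consider $N$ forward steps from arbitrary initial points $z_0,\tilde z_0\in K$. Put $D=\|\Delta z_0\|+\sum_{k\le N}\|\Delta\xi_k\|$. By (7),
$$\|\Delta z_k\|\le\exp(4\varepsilon_k^2)\big(\|\Delta z_{k-1}\|+3\|\Delta\xi_k\|\big),$$
so $\max_{k\le N}\|\Delta z_k\|\le CD$. Inserting this in (7) gives
$$c_0\omega_k^2\le\|\Delta z_{k-1}\|^2-\|\Delta z_k\|^2+CD\|\Delta\xi_k\|+C\varepsilon_k^2D^2.$$
Summation yields $\sum_{k\le N}\omega_k^2\le CD^2$. The constants depend only on $\sum\varepsilon_k^2$. Taking $z_0=\tilde z_0=0$ and $N\to\infty$ proves the first part of (14).

Apply the same estimate to the backward steps $k=N,\dots,1$, which start from $z_{N+1}$ and $\tilde z_{N+1}$, and let $N\to\infty$. This proves the second part, since the remaining term $\|\Delta(z_1-z_0)\|=\|\Delta z_1\|$ is covered by the bound on the maximum.

(c) *Both codes are bijective.* Every $\xi$ with $|\xi|<\infty$ determines exactly one path, by (11) and (12).

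By (14), a pair $(m,\eta)$ with $m\in K$ and $|\eta|<\infty$ comes from at most one path. If $\eta_k=0$ for $k>N$, such a path exists: take $(z_k,n_k)=(m,0)$ for $k>N$ and run the backward recursion. For general $\eta$, the paths belonging to its truncations form a Cauchy sequence for $\mathsf d$, by (14). Their termwise limit satisfies the backward recursion, because $\sigma_a^\varepsilon(\xi)$ is continuous in $(a,\xi)$ by (7). It has endpoint $m$ by uniform convergence, and it is a path by (12).

We can therefore define
$$\Psi(\lambda,\xi)=(m,\mu,\eta),\qquad\mu=\lambda/\beta-\|z_1\|.$$
By (12), $\lambda-|\xi|=\beta(\mu-|\eta|)$. Hence $\Psi$ is a bijection of $\mathcal C$ onto $K\times\mathcal C$, and it preserves the origin. Since $\|z_1-m\|\le\|\eta\|_1\le\mu$, we have
$$\mu\le\lambda\le\beta(2\mu+\|m\|).\tag{15}$$
From (13) and (14),
$$\|\Delta m\|+|\Delta\mu|+\|\Delta\eta\|_{(-2s)}\le C\big(|\Delta\lambda|+\|\Delta\xi\|_1\big),\tag{16}$$
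$$|\Delta\lambda|+\|\Delta\xi\|_{(-2s)}\le C\big(\|\Delta m\|+|\Delta\mu|+\|\Delta\eta\|_1\big).\tag{17}$$

(d) *The modulus.* Consider
$$\Psi\times\mathrm{id}:\ \mathcal C_{-2s}\times H\to K\times\mathcal C_s\times H.$$
As $s>1/2$, we have $\|\cdot\|_1\le C\|\cdot\|_{(s)}$. By (17), the inverse of this map is Lipschitz.

Take two points of its domain at distance $\delta>0$. Put $\Lambda=\lambda+\tilde\lambda$ and $N=\lceil\log_2(e+\Lambda/\delta)\rceil$. Because $k\beta^{-k}\le2^{-k}$, both tails $\sum_{k>N}k\|\Delta\xi_k\|$ and $\sum_{k>N}k\|\Delta\eta_k\|$ are at most $2^{-N}\Lambda\le\delta$. Therefore
$$\|\Delta\xi\|_1\le N^{2s+1/2}\delta+\delta,\qquad\|\Delta\eta\|_{(s)}\le N^{3s}\|\Delta\eta\|_{(-2s)}+\delta.$$
By (16), the images are at distance at most $CN^{5s+1/2}\delta=CN^p\delta$. Moreover, $\Lambda$ is at most the sum of the norms of the two points.

Compose on both sides with the maps of Lemma 7, and identify the domain $H$ with $H\times H$. These maps change distances and norms by bounded factors. A dilation of the domain then gives (5).

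For the last assertion, use $\mathcal C_s$ in the domain and $\mathcal C_{-2s}$ in the range. Now $\Psi\times\mathrm{id}$ is Lipschitz by (16). The same truncation, with $\xi$ and $\eta$ exchanged and (17) in place of (16), estimates its inverse. Here (15) bounds $\Lambda$ by the norms in the range. Lemma 7 and a dilation complete the proof. □

**Remark 1.** If $K$ contains an infinite-dimensional closed affine subspace, then it is already isometric to a set $K'\times H$, and no slack variable is needed. For a half-space, Lemma 5 gives (5) without the logarithm. We do not know whether the logarithm can be omitted for every $K$.

We turn to optimization. Fix $\rho>0$ and a map $h$ from the first part of Theorem 3, and write $h(u)=(x(u),y(u))$. This one substitution serves all objective functions.

**Theorem 4.** *For any $f:K\to\mathbb R$, define $f^h(u)=f(x(u))+\frac\rho2\|y(u)\|^2$ on $H\times H$. Then:*

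*(i) $u$ is a local (global) minimizer of $f^h$ if and only if $y(u)=0$ and $x(u)$ is a local (global) minimizer of $f$ on $K$;*

*(ii) $|\nabla f^h|(u)\ge\max\{|\nabla f|(x(u)),\ \rho\|y(u)\|\}$;*

*(iii) for every nonempty $Y\subseteq K$,*
$$\operatorname{dist}\big(u,h^{-1}(Y\times\{0\})\big)\le\operatorname{dist}(x(u),Y)+\|y(u)\|.$$

*Proof.* Part (i) holds because $h$ is a homeomorphism onto $K\times H$. Part (iii) follows from the left inequality in (5). The same inequality shows that the slope of $f^h$ at $u$ is at least the slope of $f(x)+\frac\rho2\|y\|^2$ at $h(u)$. Varying $x$ and $y$ separately gives (ii). □

**Remark 2.** Unless $K$ is affine, no strongly nonexpanding homeomorphism of $H\times H$ onto $K\times H$ is Fréchet differentiable everywhere. Indeed, take $a\notin K$ in the closed affine hull of $K$, and put $f(x)=\langle a-P_K[a],x\rangle$. This function is not constant on $K$, and it attains its maximum at $P_K[a]$. So its slope there is positive. Then $f(x(u))$ has positive slope at one of its maximizers, which excludes differentiability.

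Now let $F:K\to H$ be given. Put $\mathbb K=K\times H$ and $\mathbb F(x,y)=(Fx,y)$. Consider (1) in the space $H\times H$, over $\mathbb K$, with $g=h$ and $T=\mathbb F\circ h$. Both constraints hold automatically, and the problem reads
$$\langle Tu,h(v)-h(u)\rangle\ge0,\quad\forall\,v\in H\times H.\tag{18}$$
For $g=h$, the residual and the regularized gap function of [14] are
$$r(u,\rho)=h(u)-P_{\mathbb K}[h(u)-\rho Tu],\qquad M_\rho(u)=\langle Tu,r(u,\rho)\rangle-\frac1{2\rho}\|r(u,\rho)\|^2.$$
They evaluate $F$ only on $K$. The next theorem transfers the classical estimates of [3], [11] to the whole space.

**Theorem 5.** *A point $u$ solves (18) if and only if $y(u)=0$ and $x(u)$ solves VI$(F,K)$. For every $u\in H\times H$,*
$$M_\rho(u)\ge\frac1{2\rho}\|r(u,\rho)\|^2,$$
*and $M_\rho$ vanishes exactly at the solutions.*

*Suppose also that $F$ is strongly monotone with constant $\alpha\in(0,1]$ and Lipschitz with constant $\ell\ge1$ on $K$. Then (18) has a unique solution $\bar u$, and for every $u\in H\times H$,*
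$$\|u-\bar u\|\le\frac{1+\rho\ell}{\rho\alpha}\|r(u,\rho)\|,\qquad|\nabla M_\rho|(u)\ge\alpha\|r(u,\rho)\|.\tag{19}$$
*In particular, $\bar u$ is the only stationary point of $M_\rho$.*

*Proof.* The first assertion holds because $h$ is a bijection onto $\mathbb K$. Write $w=h(u)$ and $r=r(u,\rho)$. By Lemma 1, $r=0$ exactly at the solutions, and
$$\langle r-\rho\mathbb Fw,\ w'-w+r\rangle\le0,\quad\forall\,w'\in\mathbb K.\tag{20}$$
Taking $w'=w$ gives $\langle\mathbb Fw-r/\rho,r\rangle\ge0$. This proves the lower bound on $M_\rho$ and identifies its zeros.

Under the additional hypotheses, $\mathbb F$ has the same constants $\alpha,\ell$. So VI$(\mathbb F,\mathbb K)$ has a unique solution $\bar w=h(\bar u)$, by the usual contraction argument (compare [13]). Combine (20) for $w'=\bar w$ with $\langle\mathbb F\bar w,w-r-\bar w\rangle\ge0$. This gives
$$\langle r-\rho(\mathbb Fw-\mathbb F\bar w),\ w-\bar w-r\rangle\ge0.$$
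Hence $\rho\alpha\|w-\bar w\|\le(1+\rho\ell)\|r\|$. As $\|u-\bar u\|\le\|w-\bar w\|$, the error bound in (19) follows.

Finally, $M_\rho(u)=\phi(w,\mathbb Fw)$, where
$$\phi(w,a)=\frac\rho2\|a\|^2-\frac1{2\rho}\operatorname{dist}^2(w-\rho a,\mathbb K).$$
This function is continuously differentiable. At $(w,\mathbb Fw)$ its partial gradients are $\mathbb Fw-r/\rho$ and $r$. The points $w_t=w-tr$, $0<t\le1$, lie in $\mathbb K$, and
$$\begin{aligned}\phi(w_t,\mathbb Fw_t)-\phi(w,\mathbb Fw)&=-t\langle\mathbb Fw-r/\rho,r\rangle+\langle r,\mathbb Fw_t-\mathbb Fw\rangle+o(t)\\&\le-t\alpha\|r\|^2+o(t).\end{aligned}$$
Since $\|h^{-1}(w_t)-u\|\le t\|r\|$, this proves the slope bound in (19). □

Thus, for every closed convex $K\subseteq H$, a solvable problem VI$(F,K)$ is equivalent to the unconstrained problem
$$\min M_\rho(u),\qquad u\in H\times H,$$
whose minimizers give the solutions through $x=x(u)$.

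## References

[1] Bi-Lipschitz homeomorphisms between the unit ball and the unit sphere of classical sequence spaces, preprint, arXiv:2612.36990 (2026).

[2] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.*, **88** (1983), 439-445.

[3] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, **53** (1992), 99-110.

[4] D. Ives, A note on Lipschitz isomorphisms in Hilbert spaces, *Comment. Math. Univ. Carolin.*, **51** (2010), 427-430.

[5] V.L. Klee, Convex bodies and periodic homeomorphisms in Hilbert space, *Trans. Amer. Math. Soc.*, **74** (1953), 10-43.

[6] N.H. Kuiper, The homotopy type of the unitary group of Hilbert space, *Topology*, **3** (1965), 19-30.

[7] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, *Math. Programming*, **209** (2025), 63-111.

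[8] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341-346.

[9] J.J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations*, **26** (1977), 347-374.

[10] M.A. Noor, Projection iterative methods for extended general variational inequalities, *J. Appl. Math. Comput.*, DOI 10.1007/s12190-009-0234-9 (2009).

[11] J.S. Pang, A posteriori error bounds for the linearly-constrained variational inequality problem, *Math. Oper. Res.*, **12** (1987), 474-484.

[12] J.M. Peng, Equivalence of variational inequality problems to unconstrained minimization, *Math. Programming*, **78** (1997), 347-355.

[13] G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, *C.R. Acad. Sci. Paris*, **258** (1964), 4413-4416.

[14] M. Sun, Merit functions and equivalent differentiable optimization problems for the extended general variational inequalities, *Int. J. Pure Appl. Math.*, **63** (2010), 39-49.

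[15] C.-L. Terng, G. Thorbergsson, Submanifold geometry in symmetric spaces, *J. Differential Geom.*, **42** (1995), 665-718.

[16] H. Toruńczyk, Absolute retracts as factors of normed linear spaces, *Fund. Math.*, **86** (1974), 53-67.
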